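# Temporal Causal Graphs from a Single Snapshot of a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for temporal data on networks relies on comparing consecutive snapshots. We prove that one snapshot can be enough. We study a first-order nonlinear autoregression with Gaussian noise on a known network. Its mechanism is the sum of a bounded, smooth, saturating contemporaneous part and a bounded continuous lagged part that is one-to-one in the variables it uses. The process starts from an arbitrary unknown law and is observed once, at least three steps later. If the network has an open triad, the law of the snapshot determines the noise variances, the contemporaneous mechanism, and the lagged mechanism up to a rigid motion of its argument. It also determines the lagged causal graph, which may have cycles, provided that certain signal-to-noise amplitudes are distinct and the lagged mechanism is additive or satisfies a nondegeneracy condition. Under these conditions, and over a compact model class, we recover both graphs consistently from one realized snapshot of a large connected network of bounded degree. Stationarity, mixing and weak interference are not required. Conversely, on a connected network without an open triad, the lagged graph of a stationary model is unidentifiable whenever no variable depends on all the lagged causes.

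## 1 Introduction

Temporal causal discovery asks which variables act on which others, within a time step and from one step to the next. When the observed units form a network, the lagged effects also travel between neighbours. Fan et al. (2023) proposed a linear model for such data. Chen and Yi (2024) studied a nonlinear version and introduced the score-matching algorithm PICK. Their algorithm has two forms: static data yield a contemporaneous directed acyclic graph (DAG), and temporal data yield a lagged graph as well.

Often the system evolves, but only static data can be collected. A tissue section is destroyed when it is sequenced, and a social survey may be run only once. The lagged graph then appears to be out of reach, since none of its causes is observed. The existing theory of dynamics from cross-sectional data assumes that the system is in equilibrium, so that the present reveals the distribution of the past.

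We show that the network can take the place of both the earlier snapshot and the equilibrium assumption. Two adjacent units respond to overlapping weighted sums of the hidden past. If their neighbourhoods differ, these sums are dependent but unequal. The noise injected at the previous step then leaves a bilinear term in their joint log-density. We show that this term can be separated from the unknown contribution of all earlier history, and that it fixes Euclidean coordinates on the hidden past.

Our contributions are the following. They concern model (1) under Assumptions 1 and 2 below.

1. If the network has an open triad, the joint law of two units at one time determines the transition mechanism up to a rigid motion of its lagged argument (Theorem 1). With distinct amplitudes, and additive or suitably nondegenerate lagged mechanisms, the law of one neighbourhood determines both causal graphs (Theorem 2).
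2. Under the conditions of Theorem 2 and over a compact class, we give an estimator that recovers both graphs from one realized snapshot. Its error bound is uniform over initial laws and observation times (Theorem 3).
3. Without an open triad, identification of the lagged graph fails for every stationary model that has more lagged causes than the network has component sizes, unless some variable depends on all those causes (Theorem 4).

## 2 Related works

Nonlinear additive noise models are identifiable from independent samples under suitable conditions (Peters et al., 2014), and Rolland et al. (2022) read their causal order from the Jacobian of the score. DYNOTEARS (Pamfil et al., 2020), GraphNOTEARS (Fan et al., 2023) and PICK (Chen and Yi, 2024) estimate lagged graphs, and all three need consecutive observations. We take the network model from the last two papers but use none of their results.

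Most work on dynamics from one time point concerns linear systems in equilibrium (Young et al., 2019; Varando and Hansen, 2020; Dettling et al., 2023). Liu (2025) gives conditions for distinguishing autoregressive graphs by their stationary covariances. Recke et al. (2026) use higher cumulants to identify generic coefficients on a known DAG with self-loops. The closest nonparametric result is by Schwank and Drton (2026), who identify the drift of a stationary diffusion whose graph is known and acyclic. On networks, Lampert et al. (2026) recover coupling strengths from one snapshot at relative equilibrium, given the form of the coupling. In our setting both graphs and the functional forms are unknown, the lagged graph may be cyclic, and no equilibrium is assumed. We know of no earlier identification theorem with this combination of features.

Several ideas come from other areas. Bramoullé et al. (2009) showed that open triads identify linear peer effects when the covariates are observed. Nonlinear independent component analysis identifies an injective mixing map by removing the noise and then using dependence between sites (Hyvärinen and Morioka, 2017; Hälvä et al., 2021). We follow that outline, but those results require independent latent coordinates, which our hidden variables do not have. Zimmermann et al. (2021) obtain identification up to an orthogonal map when the latent pair has an exactly specified law. Our pair law contains an unknown nonparametric term, and most of the work goes into eliminating it. Doing so through tail behaviour is a form of identification at infinity (Chamberlain, 1986). Our converse uses measure-preserving maps, as in Hyvärinen and Pajunen (1999).

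## 3 Preliminaries and Problem Setup

**Notation.** Write $[n]=\{1,\dots,n\}$. The letters $a,b,c\in[n]$ index units and $i,j\in[d]$ index variables. For $J\subseteq[d]$, we regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^d$. The standard basis vectors are $e_i$, the Euclidean norm is $|\cdot|$, and $\overset{d}{=}$ denotes equality in law.

**Problem Setup.** The units form a known undirected network with adjacency matrix $A$. Let $N[a]$ consist of $a$ and its neighbours. As in Chen and Yi (2024), put
$$\hat A=D^{-1/2}(A+I)D^{-1/2},\qquad D=\operatorname{diag}(|N[a]|),\qquad \hat X_a=\sum_c\hat A_{ac}X_c .$$
An *open triad* is a path on three units whose ends are not adjacent. An *open edge* is an adjacent pair $(a,b)$ with $N[a]\ne N[b]$. A network has an open triad exactly when it has an open edge. Otherwise it is a disjoint union of cliques.

The states $X_a^{(t)}\in\mathbb R^d$ satisfy
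$$X_a^{(t)}=g\big(X_a^{(t)}\big)+h\big(\hat X_a^{(t-1)}\big)+z_a^{(t)},\qquad t=1,\dots,T. \tag{1}$$
The noises are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ and $\sigma_j>0$. The initial state $X^{(0)}$ is independent of the noises and otherwise arbitrary. This is the lag-one model of Chen and Yi on a fixed network, with the contemporaneous and lagged effects entering as a sum. **Only $X^{(T)}$ is observed**, and $T$ need not be known.

The *intra-snapshot graph* $W$ has an edge $i\to j$ if $g_j$ depends on its $i$-th argument. The *inter-snapshot graph* $P$ is defined in the same way from $h$, and may have loops and cycles. A *driver* is a variable with a child in $P$. We write $J$ for the unknown set of drivers and view $h$ as a map on $\mathbb R^J$.

**Assumption 1** (Contemporaneous mechanism). The graph $W$ is a DAG and $g(0)=0$. The map $g$ is smooth, and it and each of its derivatives is bounded. Moreover $g$ *saturates*: for each nonempty $E\subseteq[d]$ there is a dense open subset $\Theta_E$ of the unit sphere of $\mathbb R^E$ such that
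$$|x_k|\to\infty,\quad x_k/|x_k|\to\theta\in\Theta_E\quad\Longrightarrow\quad \partial_i g(x_k)\to0\ \text{ for all } i\in E .$$

**Assumption 2** (Lagged mechanism). The map $h:\mathbb R^J\to\mathbb R^d$ is bounded, continuous and injective.

We call $\vartheta=(g,h,\Sigma)$ *admissible* if both assumptions hold. The bounds may be arbitrarily large, so interference may be arbitrarily strong. Section 5 gives examples. Replacing $\Theta_E$ by $\Theta_E\cap(-\Theta_E)$, we take these sets to be symmetric. Objects belonging to a second model $\tilde\vartheta$ carry a tilde.

## 4 The STILL Algorithm

### 4.1 The main idea and the identification theorems

In a single snapshot, the lagged term of (1) is a hidden confounder of the $d$ variables. Because it is bounded, the contemporaneous mechanism can still be recovered.

**Lemma 1.** *For an admissible model and $T\ge1$, the vector $X_a^{(T)}$ has a continuous positive density $p$. For every $j$ and every $x$ with $x_j=0$,*
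$$\frac1{\sigma_j^2}=-2\lim_{s\to\infty}\frac{\log p(se_j)}{s^2},\qquad g_j(x)=\sigma_j^2\lim_{s\to\infty}\frac1s\log\frac{p(x+se_j)}{p(se_j)} .$$

Let $U_c\in\mathbb R^J$ denote the driver coordinates of $\hat X_c^{(T-1)}$. Subtracting $g$ and deconvolving the noise gives the joint law of the vectors $h(U_c)$. Both $h$ and the law of its input are still unknown.

As an illustration, suppose that $X^{(T-1)}$ were standard Gaussian. The joint density of $(U_a,U_b)$ on an open edge would satisfy $\nabla_u\nabla_v\log p=\kappa I$ with $\kappa>0$. Apply the same smooth change of variables $\psi$ to both units. Its Jacobian determinants drop out of this mixed derivative. Preserving the law therefore requires $D\psi(u)^\top D\psi(v)=I$ for all $u,v$, which makes $\psi$ an isometry. The actual past is not Gaussian, and the next lemma provides the substitute that we need.

**Lemma 2.** *Consider an admissible model with $\Sigma=I$, $J\neq\emptyset$ and $T\ge2$. On an open edge $(a,b)$, the pair $(U_a,U_b)$ has a positive density with*
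$$\log p(u,v)=-\kappa_1|u|^2-\kappa_2|v|^2+\kappa\langle u,v\rangle+R(u,v).$$
*The constants $\kappa_1,\kappa_2,\kappa>0$ depend only on the network, and:*

*(i) $|R(u,v)|\le K(1+|u|+|v|)$ for some constant $K$;*

*(ii) if $|v_k|\to\infty$ and $v_k/|v_k|\to\theta\in\Theta_J$, then $R(u,v_k)-R(u',v_k)=o(|v_k|)$ for all fixed $u,u'$.*

A *rigid motion* $\mathbb R^{\tilde J}\to\mathbb R^J$ is an affine bijection that becomes an isometry when each coordinate $i$ is measured in units of $\sigma_i$.

**Theorem 1.** *Let $(a,b)$ be an open edge. Run two admissible models for at least two steps each, from arbitrary initial laws. If the final laws of $(X_a,X_b)$ agree, then*
$$\tilde g=g,\qquad \tilde\Sigma=\Sigma,\qquad \tilde h=h\circ\psi$$
*for a rigid motion $\psi:\mathbb R^{\tilde J}\to\mathbb R^J$.*

To obtain $P$, we must find the coordinate axes of the hidden space and match them with the observed variables. Two classes of mechanisms reveal the axes. We call $h$ *additive* if $h_j(u)=\sum_i h_{ji}(u_i)$ for every $j$. We call it *irreducible* if each invariance space
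$$L(h_j)=\{e:\ h_j(u+se)=h_j(u)\text{ for all }u,s\}$$
is a coordinate subspace. This says that $h_j$ cannot be written using fewer linear combinations than it has parents.

To match the axes with variables, let $\rho_j^-$ and $\rho_j^+$ be the infimum and supremum of
$$S_j(x,y)=\sum_{c\in N[a]}\hat A_{ac}\big[g_j(y_c)+h_j\big((\hat Ax)_c\big)\big],\qquad x,y\in\mathbb R^{n\times d}. \tag{2}$$
The *amplitude* of variable $j$ at unit $a$ is $\rho_j=(\rho_j^+-\rho_j^-)/\sigma_j$. It does not depend on $T$ or on the initial law.

**Assumption 3** (Distinct amplitudes). We have $\rho_i\ne\rho_j$ for every driver $i$ and every $j\ne i$.

**Lemma 3.** *Fix the network, the unit $a$ and admissible mechanisms $g,h$. Suppose that every driver has a parent in $W$ or $P$, for instance itself in $P$. Then Assumption 3 holds for all $(\sigma_1,\dots,\sigma_d)$ outside at most $\binom d2$ hyperplanes.*

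**Theorem 2.** *Let $(a,b)$ be an open edge. Run two admissible models for at least three steps each, from arbitrary initial laws. Suppose that $\vartheta$ satisfies Assumption 3 and that one of the following holds:*

*(i) $h$ and $\tilde h$ are additive;*

*(ii) $h$ and $\tilde h$ are irreducible, and no two drivers of $h$ have the same set of children in $P$.*

*If the final laws of $(X_c)_{c\in N[a]}$ agree, then $\tilde W=W$ and $\tilde P=P$. Moreover, each coordinate $\psi_i$ of the map in Theorem 1 is either $u\mapsto u_i$ or $u\mapsto\rho_i^++\rho_i^--u_i$.*

Thus the snapshot determines both graphs and leaves at most $2^{|J|}$ candidates for the whole transition mechanism within the class.

### 4.2 The algorithm

In practice we see one realization of the network, whose different regions may have very different histories. We treat those histories as a nuisance distribution.

A *motif* is a finite graph with a marked open edge $(a,b)$ and with all vertices within distance 4 of $a$. Write $N_r$ for its ball of radius $r$ around $a$. A *copy* of the motif is an isomorphism onto the subgraph of the network induced by the ball of radius 4 around the image of $a$.

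On a copy, the block $(X_c^{(T)})_{c\in N_1}$ is determined by the last three rounds of noise on $N_3$ and by the input
$$\zeta=\big(h(\hat X_c^{(T-3)})\big)_{c\in N_3}.$$
The weights involved depend only on adjacencies and degrees in $N_3$, so the motif determines them.

Let $\mathcal M$ be a class of admissible models with a common bound $|h|\le K_0$. Assume that it is compact under locally uniform convergence of $(g,h)$ and convergence of $\Sigma$. For a probability measure $\nu$ on $\{\zeta:\max_c|\zeta_c|\le K_0\}$, let $\mathcal L(\vartheta,\nu)$ be the law of the block after three steps of model $\vartheta$, with the first lagged term replaced by $\zeta\sim\nu$.

We compare laws by the maximum mean discrepancy (Gretton et al., 2012):
$$\|\mu-\mu'\|^2=\iint e^{-|x-y|^2}\,d(\mu-\mu')(x)\,d(\mu-\mu')(y).$$
It is continuous under weak convergence and vanishes only when $\mu=\mu'$.

> **Algorithm 1: STILL (Snapshot-based Temporal Identification from Local Laws)**
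>
> **Input:** one snapshot, $M$ vertex-disjoint copies of a motif, the class $\mathcal M$, a tolerance $\varepsilon$.
>
> 1. Form the empirical law $\hat\mu$ of the $M$ observed blocks.
> 2. Accept $\vartheta'\in\mathcal M$ if $\|\hat\mu-\mathcal L(\vartheta',\nu)\|\le\varepsilon$ for some $\nu$.
> 3. Choose an accepted model with the fewest edges in total. If there is none, report failure.
>
> **Output:** its graphs $\hat W$ and $\hat P$.

**Convergence of STILL.**

**Theorem 3.** *Let the true model $\vartheta\in\mathcal M$ satisfy Assumption 3 on the motif. Suppose that condition (i) or (ii) of Theorem 2 holds for every $\tilde\vartheta\in\mathcal M$. There is $\varepsilon_0>0$, depending only on $\vartheta$, $\mathcal M$ and the motif, such that for $2/\sqrt M\le\varepsilon\le\varepsilon_0$,*
$$\mathbb P\big(\hat W=W,\ \hat P=P\big)\ge1-e^{-M\varepsilon^2/8}.$$
*This holds for every $T\ge3$, every initial law and every network containing the $M$ copies.*

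**Corollary 1.** *Fix $\Delta$, and suppose that the hypotheses of Theorem 3 hold for each of the finitely many motifs of maximum degree at most $\Delta$. Every large connected network of maximum degree at most $\Delta$ contains $M\ge c_\Delta n$ disjoint copies of some motif, where $c_\Delta>0$. With these copies and $\varepsilon=M^{-1/4}$, STILL recovers both graphs with probability tending to one as $n\to\infty$.*

**Algorithmic complexity.** STILL searches over the whole class, and we claim no polynomial bound on its running time. The constant $\varepsilon_0$ comes from compactness. Since identification uses deconvolution and tail behaviour, this constant may be very small.

**Identifiability Discussion.** In equilibrium, the remaining ambiguity can be described exactly in terms of the observable law. Neither Assumption 3 nor conditions (i) and (ii) are needed for this.

**Proposition 1.** *Every admissible model has a unique stationary law $\mu$. On a network with an open triad, an admissible $\tilde\vartheta$ has the same stationary law if and only if $\tilde g=g$, $\tilde\Sigma=\Sigma$ and $\tilde h=h\circ\psi$ for a rigid motion $\psi$ such that, for $X\sim\mu$,*
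$$\big(\psi(\hat X_{c,\tilde J})\big)_{c\in[n]}\overset d=\big(\hat X_{c,J}\big)_{c\in[n]}. \tag{3}$$

Without an open triad, nonlinear maps can also satisfy (3).

**Theorem 4.** *Let the network be a disjoint union of cliques of $m$ distinct sizes. Let $(g,h,\Sigma)$ be admissible with $|J|>m$, and suppose that no variable has every driver as a parent in $P$. Then some admissible $(g,\tilde h,\Sigma)$ has the same stationary law and $\tilde P\ne P$. If $h$ is irreducible, so is $\tilde h$.*

The case $m=1$ covers independent units and the complete network. Consider a stationary irreducible model whose drivers have distinct sets of children, with no variable depending on all of them. On a connected network, and for noise levels satisfying Assumption 3, its lagged graph is therefore identifiable among irreducible admissible models *if and only if the network has an open triad*.

## 5 Examples

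**Models that are covered.** Assumption 1 holds, after subtracting $g(0)$, when each $g_j$ is a tanh network of any depth in its parents. Take $\Theta_E$ to be the complement of the hyperplanes defined by those first-layer weight vectors that are nonzero on $E$. It also holds when each $g_j$ is smooth and compactly supported in its parents. Hence any smooth acyclic mechanism can be made to satisfy it by a change outside an arbitrarily large box.

Assumption 2 holds for additive $h$ whenever each $h_{jj}$ is strictly monotone and the other edges of $P$ form a DAG, because $u$ can then be solved for one coordinate at a time. The cross effects may be any bounded continuous functions. It also holds for $h(u)=B\tanh(u)$ with $B$ invertible. This covers almost every choice of weights on *any* directed graph with all self-loops, since $\det B$ is then a nonzero polynomial in the weights.

**The remaining ambiguities occur.** Take $g=0$.

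- Let $\Sigma=I$ and $h(u)=u/\sqrt{1+|u|^2}$. The dynamics commute with orthogonal maps, so the unique stationary law is invariant under them. By Proposition 1, every orthogonal $\psi$ occurs in Theorem 1.
- Let $h=\tanh$ coordinatewise. Every sign change occurs for the same reason. If $\Sigma=I$, every permutation occurs too, so Assumption 3 cannot be dropped.
- Let $h=\tanh$, $X^{(0)}=0$ and $T=2$. Then $X^{(1)}$ is pure noise, and every linear rigid motion leaves the snapshot law unchanged, whatever $\Sigma$ is. Theorem 2 therefore needs three steps.

## 6 Conclusion

In the class studied here, a network with an open triad retains enough information about its previous state to reveal a lagged causal graph from one time point, even out of equilibrium. Our results do not cover unbounded or noninjective lagged mechanisms, interactions between contemporaneous and lagged arguments, or longer lags. In particular, they exclude linear models and the model with a sine on every edge simulated by Chen and Yi (2024). Explicit rates and an efficient estimator remain open.

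## Appendix A: Proofs and theoretical analysis

Since $W$ is acyclic, $x\mapsto x-g(x)$ is a diffeomorphism with Jacobian determinant one. Given its lagged term $\eta$, a unit therefore has density $\varphi_\Sigma(x-g(x)-\eta)$, where $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

The proofs of Theorems 1 and 2 use (1) only at times $T-1$ and $T$, with $X^{(T-2)}$ independent of the later noise. Theorem 2 also uses that $X^{(T-2)}$ has a positive density. Both theorems therefore apply to the laws $\mathcal L(\vartheta,\nu)$: run the process on the motif, extending $\zeta$ by zero outside $N_3$.

### A.1 Proof of Lemma 1

With $H=h(\hat X_a^{(T-1)})$, we have $p(y)=\mathbb E\,\varphi_\Sigma(y-g(y)-H)$, which is continuous and positive. Put $y=x+se_j$. Every coordinate of $y-g(y)-H$ other than the $j$-th is bounded uniformly in $s$ and $H$. The $j$-th equals $s-g_j(x)-H_j$, because $g_j$ does not depend on its $j$-th argument. Expanding its square gives
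$$\log p(x+se_j)=-\frac{s^2}{2\sigma_j^2}+\frac{s\,g_j(x)}{\sigma_j^2}+\log\mathbb E\,e^{sH_j/\sigma_j^2}+O(1).$$
The third term is $O(s)$ and does not depend on $x$. Both formulas follow, using $g_j(0)=0$. ∎

### A.2 Proof of Lemma 2

Let $\alpha,\beta$ be rows $a,b$ of $\hat A$. Their supports differ and overlap, and their entries are nonnegative. So they are linearly independent and $\langle\alpha,\beta\rangle>0$. Let $(\gamma,\lambda)$ be the dual basis in their span. Its Gram matrix is the inverse of that of $(\alpha,\beta)$, so $\kappa:=-\langle\gamma,\lambda\rangle>0$.

Put $\xi=X^{(T-1)}$ and $\eta_c=h(\hat X_c^{(T-2)})$. Given $\eta$, the law of $\xi$ has density $e^{\Lambda}$ with respect to standard Gaussian measure on $\mathbb R^{n\times d}$, where
$$\Lambda(\xi,\eta)=\sum_c\Big[\langle\xi_c,g(\xi_c)+\eta_c\rangle-\tfrac12|g(\xi_c)+\eta_c|^2\Big].$$
Since $g$, its derivatives and $\eta$ are bounded,
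$$|\Lambda|\le C(1+|\xi|),\qquad \Big|\frac{\partial\Lambda}{\partial\xi_{c,i}}\Big|\le C+|\xi_c|\,|\partial_ig(\xi_c)|. \tag{4}$$

Under standard Gaussian measure, orthogonal projection gives $\xi_c=\gamma_cU_a+\lambda_cU_b+Y_c$. Here $Y$ is a centred Gaussian array independent of $(U_a,U_b)$. Under that measure the pair has density proportional to
$$\exp\big(-\tfrac12|\gamma|^2|u|^2-\tfrac12|\lambda|^2|v|^2+\kappa\langle u,v\rangle\big).$$
The true density thus has the stated form, with
$$R(u,v)=\text{const}+\log\mathbb E\exp\Lambda\big((\gamma_cu+\lambda_cv+Y_c)_c,\ \eta\big), \tag{5}$$
where $Y$ and $\eta$ are independent. The first bound in (4) and $0<\mathbb Ee^{\pm C|Y|}<\infty$ give (i).

For (ii), put $s=|v_k|$. At either $u$ or $u'$, the expectation in (5) is at least $e^{-O(s)}$. The event $|Y|>s^{2/3}$ contributes at most $e^{O(s)-c_0s^{4/3}}$ for some $c_0>0$. Restricting the expectation to $|Y|\le s^{2/3}$ therefore changes $R$ by $o(1)$.

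On this event, move the first argument along the segment from $u$ to $u'$. Only the coordinates $\xi_{c,i}$ with $i\in J$ change, and they change by bounded amounts. There are two kinds of units.

- If $\lambda_c=0$, then $|\xi_c|=o(s)$.
- If $\lambda_c\ne0$, then $\xi_c/s\to\lambda_c\theta$. Saturation gives $\partial_ig(\xi_c)\to0$ for $i\in J$.

These limits are uniform over the segment and over $|Y|\le s^{2/3}$, since saturation applies to every sequence of such points. By (4), $\Lambda$ changes by $o(s)$, uniformly in $Y$ and $\eta$. This proves (ii). ∎

### A.3 Proof of Theorem 1

*Step 1: a functional equation.* Lemma 1 gives $\tilde g=g$ and $\tilde\Sigma=\Sigma$. Rescale the variables so that $\Sigma=I$, which preserves admissibility. We have
$$X_c^{(T)}-g(X_c^{(T)})=h(U_c)+z_c^{(T)},$$
and Gaussian characteristic functions do not vanish. Hence
$$\big(\tilde h(\tilde U_c)\big)_{c\in\mathcal C}\overset d=\big(h(U_c)\big)_{c\in\mathcal C} \tag{6}$$
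for every set $\mathcal C$ of units on which the snapshot laws agree. If one of $h,\tilde h$ is constant, then (6) and Lemma 2 force the other to be the same constant, and we are done. So let $J$ and $\tilde J$ be nonempty.

A continuous injection on a Euclidean space has a $\sigma$-compact range and a Borel inverse. By (6) and positivity of the densities, $\psi=h^{-1}\circ\tilde h$ is a bimeasurable bijection between sets of full Lebesgue measure. The map $\psi\times\psi$ carries the law of $(\tilde U_a,\tilde U_b)$ to that of $(U_a,U_b)$, and does the same for the products of their marginals. It therefore preserves the density ratio of the joint law to the product law. Taking logarithms and using Lemma 2, we obtain finite functions $F,G$ with
$$\kappa\langle u,v\rangle+\tilde R(u,v)=\kappa\langle\psi u,\psi v\rangle+R(\psi u,\psi v)+F(u)+G(v) \tag{7}$$
for almost every $(u,v)$. Also $\psi(\tilde U_a)$ has a positive density, so
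$$u\mapsto\langle\psi u,\omega\rangle\ \text{ is essentially unbounded for every }\omega\ne0. \tag{8}$$

*Step 2: behaviour at infinity.* By Fubini's theorem, there is a set $V$ of full measure such that, for each $v\in V$, equation (7) holds for almost every $u$. Fix a unit vector $\theta\in\mathbb R^{\tilde J}$. Take any sequence $v_k\in V$ with $|v_k|\to\infty$ and $v_k/|v_k|\to\theta$, and put $w_k=\psi v_k$.

For $u,u'$ in a set of full measure, and for all $k$, subtracting two instances of (7) gives
$$\begin{aligned}\kappa\langle u-u',v_k\rangle-\kappa\langle\psi u-\psi u',w_k\rangle={}&R(\psi u,w_k)-R(\psi u',w_k)\\&-\tilde R(u,v_k)+\tilde R(u',v_k)+F(u)-F(u').\end{aligned} \tag{9}$$
By Lemma 2(i), the right side has absolute value at most $2K(|v_k|+|w_k|)+C(u,u')$, where $K$ does not depend on $u,u'$.

The ratio $|w_k|/|v_k|$ is bounded. Otherwise, pass to a subsequence on which it diverges and $w_k/|w_k|$ converges to a unit vector $\omega$. Dividing (9) by $|w_k|$ gives $\kappa|\langle\psi u-\psi u',\omega\rangle|\le2K$, contrary to (8).

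Now let $\omega$ be any limit point of $w_k/|v_k|$. Dividing (9) by $|v_k|$ shows that
$$u\mapsto\langle u,\theta\rangle-\langle\psi u,\omega\rangle\ \text{ is essentially bounded.} \tag{10}$$
The pairs $(\theta,\omega)\in\mathbb R^{\tilde J}\times\mathbb R^J$ satisfying (10) form a linear subspace, and we have just shown that it projects onto $\mathbb R^{\tilde J}$. It contains no nonzero pair $(0,\omega)$, by (8). It contains no nonzero pair $(\theta,0)$, since nonzero linear functions are unbounded. So it is the graph of an injective linear map $Q$.

Exchanging the two models gives $|J|=|\tilde J|$, so $Q$ is invertible. Since every limit point equals $Q\theta$, we also have
$$\psi(v_k)/|v_k|\to Q\theta \tag{11}$$
along every sequence as above.

*Step 3: behaviour at finite points.* The unit vectors $\theta\in\Theta_{\tilde J}$ with $Q\theta/|Q\theta|\in\Theta_J$ form a dense open subset of the sphere, so they include a basis. For such a $\theta$, equation (11) lets us apply Lemma 2(ii) to both remainders in (9). The right side of (9) is then $o(|v_k|)$, so $\langle u,\theta\rangle-\langle\psi u,Q\theta\rangle$ is almost everywhere constant. Letting $\theta$ run through a basis gives, for some vector $\tau$,
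$$\psi(u)=Q^{-\top}u+\tau\quad\text{almost everywhere.}$$
For any unit $\theta$, choose the $v_k$ inside the set where this formula holds. Then (11) gives $Q^{-\top}\theta=Q\theta$, so $Q$ is orthogonal. Finally, $\tilde h(u)=h(Qu+\tau)$ holds almost everywhere, and hence everywhere by continuity. ∎

From now on, $\psi(u)=Qu+\tau$ in standardized coordinates. By (6) and injectivity of $h$,
$$(\psi\tilde U_c)_{c\in\mathcal C}\overset d=(U_c)_{c\in\mathcal C}. \tag{12}$$

### A.4 Proof of Lemma 3

We use the classical differencing argument behind the Darmois–Skitovich theorem.

**Lemma 4.** *Let $w_1,\dots,w_r$ be nonzero vectors, with $w_1$ parallel to none of the others. If $\sum_{l}\phi_l(\langle w_l,\cdot\rangle)$ is constant and $\phi_1$ is bounded, then $\phi_1$ is constant.*

*Proof.* Choose vectors $y_1,\dots,y_r$ with $\langle w_1,y_l\rangle=1$ for all $l$, and $y_l\perp w_l$ for $l\ge2$. Take successive differences along $sy_1,\dots,sy_r$. This removes the constant and every term but the first, so the $r$-th difference of $\phi_1$ with step $s$ vanishes. On each progression of step $s$, the function $\phi_1$ is therefore a bounded polynomial, and so is constant. Since $s$ is arbitrary, the claim follows. ∎

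We claim that $S_i$ in (2) is constant only if $g_i$ and $h_i$ both are. Suppose that $S_i$ is constant. Varying $y_a$ shows that $g_i$ is constant. Next fix $x$ and $e\in\mathbb R^d$, and replace $x$ by $x+te^\top$ with $t\in\mathbb R^n$. Writing $\hat A_c$ for row $c$, we find that
$$t\mapsto\sum_{c\in N[a]}\hat A_{ac}\,h_i\big((\hat Ax)_c+\langle\hat A_c,t\rangle e\big)$$
is constant. A row parallel to $\hat A_a$ has the same support, and therefore equals $\hat A_a$. Group these rows together and apply Lemma 4. It shows that $s\mapsto h_i((\hat Ax)_a+se)$ is constant. Since $x$ and $e$ are arbitrary, $h_i$ is constant.

Thus $\rho_i^+>\rho_i^-$ for every driver $i$. The numbers $\rho_j^\pm$ do not depend on $\Sigma$. Each equality $\rho_i=\rho_j$ is therefore the nontrivial linear equation $(\rho_i^+-\rho_i^-)\sigma_j=(\rho_j^+-\rho_j^-)\sigma_i$. ∎

### A.5 Proof of Theorem 2

Since $b\in N[a]$, Theorem 1 applies and $\tilde W=W$. Take $\Sigma=I$, and assume $J\ne\emptyset$, the other case being immediate.

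*Step 1: $Q$ is a signed permutation.* In case (i), let $q_i$ be the rows of $Q$. For each $j$,
$$\sum_{i\in J}h_{ji}(\langle q_i,u\rangle+\tau_i)=\sum_{l\in\tilde J}\tilde h_{jl}(u_l).$$
If some $q_i$ were parallel to no coordinate axis, Lemma 4 would make $h_{ji}$ constant for every $j$. This contradicts $i\in J$.

In case (ii), let $\mathrm{pa}(j)$ be the parents of $j$ in $P$. Then $L(h_j)=\mathbb R^{J\setminus\mathrm{pa}(j)}$, and $Q^{-1}L(h_j)=L(\tilde h_j)$ is a coordinate subspace. By orthogonality, so is $Q^{-1}\mathbb R^{\mathrm{pa}(j)}$. Since distinct drivers have distinct sets of children, for each $i\in J$,
$$\mathbb Re_i=\bigcap_{j:\,i\in\mathrm{pa}(j)}\mathbb R^{\mathrm{pa}(j)}\ \cap\bigcap_{j:\,i\notin\mathrm{pa}(j)}\mathbb R^{J\setminus\mathrm{pa}(j)} .$$
The line $Q^{-1}\mathbb Re_i$ is thus an intersection of coordinate subspaces, so it is an axis.

In both cases, $\psi_i(u)=\epsilon_iu_{\pi(i)}+\tau_i$ for a bijection $\pi:J\to\tilde J$ and signs $\epsilon_i$.

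*Step 2: the two models have the same $\rho_j^\pm$.* Let $\mathcal R\subseteq\mathbb R^{N[a]}$ be the column space of the submatrix of $\hat A$ with rows in $N[a]$. The matrices with rows $U_c$, $\tilde U_c$ and $Q\tilde U_c$, for $c\in N[a]$, all have their columns in $\mathcal R$. By (12), so does the matrix whose rows all equal $\tau$. Applying $\psi$ to each row therefore maps $\mathcal R^{\tilde J}$ bijectively onto $\mathcal R^J$. These are exactly the sets over which the lagged arguments in (2) range. Since $\tilde g=g$ and $\tilde h=h\circ\psi$, we get $\tilde\rho_j^\pm=\rho_j^\pm$ for all $j$.

*Step 3: the permutation is trivial.* By (1),
$$\hat X_{a,j}^{(T-1)}=\sum_c\hat A_{ac}z_{c,j}^{(T-1)}+Z_j,\qquad Z_j=S_j\big(X^{(T-2)},X^{(T-1)}\big).$$
The variable $Z_j$ depends only on $X^{(T-2)}$ and on the noises at time $T-1$ of the strict ancestors of $j$ in $W$. It is therefore independent of the first term. That term is a centred Gaussian with the same variance for every $j$ and for both models. Deconvolving it in (12) gives
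$$Z_i\overset d=\epsilon_i\tilde Z_{\pi(i)}+\tau_i .$$

Because $T\ge3$, the pair $(X^{(T-2)},X^{(T-1)})$ has a positive density. As $S_j$ is continuous, the support of $Z_j$ is $[\rho_j^-,\rho_j^+]$. By Step 2, the same holds for $\tilde Z_j$. Hence
$$[\rho_i^-,\rho_i^+]=\epsilon_i[\rho_{\pi(i)}^-,\rho_{\pi(i)}^+]+\tau_i .$$
Comparing lengths and using Assumption 3 gives $\pi(i)=i$. Comparing endpoints gives $\tau_i=0$ if $\epsilon_i=1$, and $\tau_i=\rho_i^++\rho_i^-$ if $\epsilon_i=-1$. Coordinatewise bijections do not change the arguments on which a function depends, so $\tilde P=P$. ∎

### A.6 Proof of Theorem 3 and Corollary 1

By acyclicity, the solution of $x=g(x)+y$ is obtained by finitely many substitutions. The block is therefore a jointly continuous function of the model, the input $\zeta$ and the standardized noise. It follows that $\mathcal L$ is weakly continuous on its domain, which is compact.

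Let $\mathcal M_0$ consist of the models in $\mathcal M$ that lack at least one edge of $W$ or $P$. Not depending on a given argument is preserved under limits, so $\mathcal M_0$ is compact. By Theorem 2 and compactness,
$$\delta=\min_{\tilde\vartheta\in\mathcal M_0,\ \nu,\ \tilde\nu}\big\|\mathcal L(\vartheta,\nu)-\mathcal L(\tilde\vartheta,\tilde\nu)\big\|>0 .$$
Set $\varepsilon_0=\delta/3$, or $\varepsilon_0=1$ if $\mathcal M_0$ is empty.

Condition on $X^{(T-3)}$. The $M$ blocks now depend on disjoint sets of noise variables, so they are independent. The average of their laws is $\mathcal L(\vartheta,\nu_M)$, where $\nu_M$ is the empirical law of their inputs $\zeta$.

Put $\Gamma=\|\hat\mu-\mathcal L(\vartheta,\nu_M)\|$. This is the norm of a centred average of independent unit vectors in the Hilbert space of the kernel, so $\mathbb E\Gamma\le M^{-1/2}\le\varepsilon/2$. Changing one block changes $\Gamma$ by at most $2/M$. The bounded differences inequality gives
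$$\mathbb P(\Gamma>\varepsilon)\le\exp\Big(-\frac{2(\varepsilon/2)^2}{M(2/M)^2}\Big)=e^{-M\varepsilon^2/8}.$$
When $\Gamma\le\varepsilon$, the true model is accepted. No model of $\mathcal M_0$ is accepted, since that would give $\delta\le2\varepsilon$. Every accepted model thus contains all the true edges, and one with the fewest edges has exactly the true graphs. Averaging over $X^{(T-3)}$ proves the theorem.

For the corollary, let $n>\Delta+1$. Every unit $a$ lies on an open edge, since otherwise $N[a]$ would be a whole component. There are finitely many motifs, so one of them occurs at a fixed positive fraction of the units. Each ball of radius 4 meets a bounded number of the others, so greedy selection gives $c_\Delta n$ disjoint copies. Apply Theorem 3 with the smallest $\varepsilon_0$ over the motifs. ∎

### A.7 Proof of Proposition 1

From any state, the transition density at $y$ is at least
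$$\prod_c\ \inf_{|\eta|\le\sup|h|}\varphi_\Sigma\big(y_c-g(y_c)-\eta\big)>0 .$$
This is Doeblin's condition, so there is a unique stationary law.

If two stationary laws agree, start both models from that law and apply Theorem 1 and (12) with $\mathcal C=[n]$. This gives the stated conditions.

Conversely, suppose that $\tilde g=g$, $\tilde\Sigma=\Sigma$, $\tilde h=h\circ\psi$ and (3) holds. Started from $\mu$, the two models have arrays of lagged terms with the same law. One step of either model therefore returns $\mu$. This direction holds on every network and for every homeomorphism $\psi$. ∎

### A.8 Proof of Theorem 4

Within a clique, every $\hat X_c$ equals the clique mean. By uniqueness of the stationary law, different cliques are independent, and cliques of equal size have the same law. Let $p_1,\dots,p_m$ be the densities of the driver coordinates of these means.

As in (5), each $p_l$ is a Gaussian density times an expectation of $e^\Lambda$, after standardization. The function $\Lambda$ and each of its derivatives grow at most linearly. We may therefore differentiate under the expectation, and each $p_l$ is smooth and positive.

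The map $(p_2/p_1,\dots,p_m/p_1)$ has constant rank on the open set where its rank is maximal, and this rank is at most $m-1\le|J|-2$. By the constant rank theorem, there is a chart $y$ in which all these ratios are independent of $y_1$ and $y_2$. If $m=1$, take any chart.

Let $q$ be the density of the first law in this chart. Let $\chi\neq0$ be smooth with compact support in the chart. The nonzero vector field
$$q^{-1}(\partial_2\chi,\,-\partial_1\chi,\,0,\dots,0)$$
becomes divergence-free when multiplied by $q$, and it annihilates every ratio $p_l/p_1$. Extend it by zero. Its flow then preserves all $m$ laws. Take a map $\psi\ne\mathrm{id}$ from this flow. It is a diffeomorphism of $\mathbb R^J$ that equals the identity outside a compact set. Independence of the cliques gives (3). By A.7, $\tilde h=h\circ\psi$ defines an admissible model with the same stationary law.

Since $h$ is injective, $\tilde h_j\ne h_j$ for some $j$. We claim that $L(\tilde h_j)=\{0\}$ for every such $j$. Let $e\in L(\tilde h_j)$, and choose a driver $i$ that is not a parent of $j$ in $P$. For any $u,s$ and all large $t$,
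$$h_j(u+se)=\tilde h_j(u+se+te_i)=\tilde h_j(u+te_i)=h_j(u).$$
So the nonzero, compactly supported function $\tilde h_j-h_j$ is invariant along $e$, which forces $e=0$.

Every changed component therefore has all the drivers as parents, so $\tilde P\ne P$. Its invariance space $\{0\}$ is a coordinate subspace, and the other components are unchanged. Hence $\tilde h$ is irreducible whenever $h$ is. ∎
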